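# Covering by Greedy: Partitioning $k$-Extendible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mestre introduced $k$-extendible systems to explain when the greedy algorithm finds one heavy independent set. We show that the same axiom lets us cover all $n$ elements with nearly as few independent sets as possible. For every loopless $k$-extendible system, given by an independence oracle, we obtain a deterministic $O(k\log k)$-approximation of the minimum number $\chi$ of such sets. We also give a randomized algorithm that uses $(1+\epsilon)k\chi+O(\epsilon^{-4}\log n\log(k+1))$ sets. Its leading factor $k$ cannot be improved with polynomially many queries. Under a rank condition with slack $4k^2$, the method also finds an independent transversal, or more generally an independent base of a given matroid.

Such guarantees were known for systems built from matroids. In the last part of the paper we show that Mestre's class is much larger: some 2-extendible systems are a polynomial factor away from every matroid $q$-parity system they contain, even for $q=n^{1-\epsilon}$.

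## 1 Introduction

Two basic optimization problems can be solved exactly on every matroid. Greedy finds an independent set of maximum weight, and Edmonds' algorithm [9] partitions the ground set into the fewest independent sets. Mestre [16] isolated an exchange axiom under which the first result survives up to a constant factor. Does the second survive as well?

A *subset system* $(E,\mathcal L)$ consists of a set $E$ of $n$ elements and a nonempty family $\mathcal L$ of *independent* subsets, closed under taking subsets. The *rank* $r(A)$ is the size of a largest independent subset of $A$. The system is *loopless* if every singleton is independent. Informally, it is *$k$-extendible* if making room for one element never costs more than $k$ others; see Definition 1. Examples include intersections of $k$ matroids, matroid $k$-parity, stable sets in graphs with no induced $K_{1,k+1}$, and knapsacks whose item sizes differ by a factor of at most $k$.

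For a loopless system, let $\chi$ be the least number of independent sets that partition $E$. Counting shows that $\chi$ is at least
$$\Delta=\max_{\emptyset\ne A\subseteq E}\left\lceil \frac{|A|}{r(A)}\right\rceil ,$$
and Edmonds proved that $\chi=\Delta$ for matroids. In a $k$-extendible system, repeatedly removing a maximal independent set uses $O(k\Delta\log n)$ sets. To our knowledge, no polynomial time algorithm with a ratio independent of $n$ was known for this class, even for $k=2$.

Much more is known for the intersection of $k$ given matroids. Let $\chi_{\max}$ be the largest of their individual covering numbers. Topological arguments give $\chi\le2\chi_{\max}$ for two matroids [2] and $\chi\le(2k-1)\chi_{\max}$ in general [3]. Arndt et al. [4] found the first efficient algorithm with a ratio independent of $n$, using $k(k-1)\chi_{\max}$ sets. Adamczyk et al. [1] obtained ratio $O(k)$ when $\chi_{\max}$ is large. A covering theorem for polymatroids [19] gives $(4k-2)\chi_{\max}$ sets in polynomial time, and further progress appears in [20, 21, 22]. These methods work with the underlying matroids or polymatroid. A $k$-extendible system comes with neither.

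Our main contribution is that the exchange axiom alone is enough. For loopless $k$-extendible systems given by an independence oracle we prove the following.

- A deterministic algorithm finds a partition into $O(k\log(k+1))\,\Delta$ independent sets (Theorem 1). For large $k$ the factor is $(1+o(1))k\ln k$.
- A randomized algorithm finds a partition into $(1+\epsilon)k\Delta+O(\epsilon^{-4}\log n\log(k+1))$ independent sets (Theorem 2).
- For fixed $k\ge2$ and $\epsilon>0$, polynomially many queries cannot guarantee $(k-\epsilon)\chi+n^{1-\epsilon}$ sets (Theorem 3).

Thus, if a logarithmic additive term is allowed, the approximation threshold for partitioning is $k$, the factor that Greedy loses for maximum weight. Without the additive term a gap of order $\log k$ remains. We do not improve the known ratios for explicitly given matroids.

The deterministic algorithm is First-Fit with the bins arranged in a circle. An element that has gone around more often may displace elements that have gone around less often. One insertion can displace $k$ elements, so it is not obvious that the process stops. We show that the number of insertions decays geometrically with the distance traveled, at every moment of the run.

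The same idea gives algorithms in the spirit of Rado's transversal theorem [17] and Haxell's theorem [13, 12]. With slack $4k^2$ in the natural rank condition, we find a base of a given matroid that is independent in $\mathcal L$ (Theorem 4). If some fractional base has slack $16k^2/\epsilon$, we match its cost within $1+\epsilon$ (Theorem 5).

One might hope to get these results by first approximating the system with a bounded number of matroids. Theorem 6 rules this out, already for $k=2$ and even with matroid parity in place of matroid intersection.

Several ingredients come from earlier work. Displacing only much less valuable elements is standard in online selection with cancellation [6], and Feldman and Haba [10] use weight classes a factor $k$ apart for $k$-extendible systems. Raising a price after each rejection is the auction method, as in [8]. Kawase and Iwasaki [14] combine deferred acceptance with online packing. Our randomized algorithm combines subsampled Greedy [11] and multiplicative weights [5] with the density reduction strategy of [4, 1].

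## 2 Greedy with Displacement

We write $A+e$ for $A\cup\{e\}$. The integer $k$ is known to the algorithms, and we may assume $k\le n$ and $n\geq 2$.

**Definition 1 ([16]).** *A subset system is $k$-extendible if, whenever $C\subseteq D\in\mathcal L$, $e\notin C$ and $C+e\in\mathcal L$, some $Y\subseteq D\setminus C$ with $|Y|\le k$ satisfies $(D\setminus Y)+e\in\mathcal L$.*

### 2.1 Histories

Our solutions will both gain and lose elements, so we need to control everything they block over time.

**Definition 2.** *A history is a sequence $\emptyset=T_0,T_1,\dots,T_m$ of independent sets, each obtained from the previous one by adding or deleting one element. It touches $e$ if, for some $i$, either $e\in T_i$ or $T_i+e\notin\mathcal L$.*

**Lemma 1.** *In a $k$-extendible system, the elements touched by a history with $a$ additions form a set of rank at most $ka$.*

*Proof.* Let $O_0$ be an independent set of touched elements. Using the exchange step of [16], we build $O_0\supseteq O_1\supseteq\dots\supseteq O_m$ with $O_i\cap T_i=\emptyset$ and $O_i\cup T_i\in\mathcal L$.

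At a deletion, keep $O_{i+1}=O_i$. If an element of $O_i$ is added, remove it from $O_i$. If another element is added, apply Definition 1 with $C=T_i$ and $D=T_i\cup O_i$, and remove $Y$ from $O_i$. At most $ka$ elements are removed in total. An element of $O_m$ would be untouched, so $O_m=\emptyset$. $\square$

Call $X\subseteq E$ *$d$-sparse* if, for every $a$, each history with $a$ additions touches at most $da$ elements of $X$. Subsets of a $d$-sparse set are $d$-sparse. Lemma 1 and the definition of $\Delta$ give:

**Corollary 1.** *The ground set of a loopless $k$-extendible system is $k\Delta$-sparse.*

### 2.2 Offers

Each element has an integer *level* $\ell(e)$, and a positive integer $t$ is fixed. A *bin* is an independent set $S$, initially empty. It changes only when we offer it an element $e\notin S$.

```
OFFER(S, e)
1  K ← { f ∈ S : ℓ(f) > ℓ(e) − t }
2  if K + e is dependent
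3     then ℓ(e) ← ℓ(e) + 1                     (e is refused)
4     else extend K + e greedily to a maximal
           independent subset S' of S + e      (e is accepted)
5          Y ← S \ S';  S ← S'
6          ℓ(f) ← ℓ(f) + 1 for each f ∈ Y      (f is displaced)
```

An element keeps its level while it stays in a bin. We only offer elements that are in no bin, so each element is offered at most once at each level.

**Lemma 2.** *Let the system be $k$-extendible, and consider any sequence of offers to one bin.*

*(i) An offer accepted at level $h$ displaces at most $k$ elements, each from a level at most $h-t$.*

*(ii) For each $h$, one history touches all elements offered at levels at least $h$. Its number of additions is the number of offers accepted at levels greater than $h-t$.*

*Proof.* For (i), apply Definition 1 to the old bin with $C=S\setminus Y$ and $D=S$. We get $Y'\subseteq Y$ with $|Y'|\le k$ and $(S\setminus Y')+e\in\mathcal L$. Maximality of $S'$ forces $Y'=Y$. The claim about levels holds because $Y$ avoids $K$.

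For (ii), follow the set $T=\{f\in S:\ell(f)>h-t\}$, performing the deletions of each offer before its addition. This is a history with the stated number of additions. Suppose $e$ is offered at a level at least $h$. If it is accepted, it enters $T$. If it is refused, then $K\subseteq T$ shows that $T+e$ is dependent. $\square$

A refusal takes one query. An acceptance takes $O(k\log n)$ queries, since each displaced element can be located by binary search.

## 3 An $O(k\log k)$-Approximation for Partitioning

In this section we remove the dependence on $n$ from the approximation ratio.

**Theorem 1.** *Let $(E,\mathcal L)$ be loopless and $k$-extendible, and let $0<\eta\le\frac12$. A deterministic polynomial time algorithm partitions $E$ into at most*
$$1+\left\lceil \frac{k\Delta}{1-\eta}\,\ln\frac{k+1}{\eta}\right\rceil$$
*independent sets. If $\Delta$ is given, it makes $O(kn(\Delta+\log n))$ queries, and it can process the elements online with at most $2\eta n$ reassignments in total.*

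Taking $\eta=\frac12$ gives the factor $O(k\log(k+1))$. For large $k$, taking $\eta=1/\ln k$ gives $(1+o(1))k\ln k$.

```
CYCLIC-FIT(X, t)
1  create empty bins S_0, ..., S_{t−1}
2  ℓ(e) ← 0 for all e ∈ X
3  while some e ∈ X is in no bin
4     do OFFER(S_{ℓ(e) mod t}, e)
5  return the bins
```

The element in line 3 may be chosen arbitrarily. We state the analysis for sparse sets because it will be used again in Section 4.

**Lemma 3.** *Let $X$ be $d$-sparse in a $k$-extendible system, where $d\ge1$. Let $0<\eta\le\frac12$ and*
$$t\ge1+\frac d{1-\eta}\ln\frac{k+1}{\eta}.$$
*Then CYCLIC-FIT stops after at most $d|X|/(1-\eta)$ offers. At most $|X|/(1-\eta)$ of them are accepted.*

*Proof.* Pause the algorithm after any number of offers. For $h\ge0$, let $R_h$ count the offers made at level $h$, and let $a_h$ count those that were accepted. Define
$$N_h=\sum_{g\ge h}a_g,\qquad I_h=\sum_{j\ge0}a_{h+jt},\qquad P_h=\sum_{g\ge h}I_g .$$
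These numbers vanish for large $h$. They satisfy $I_h=P_h-P_{h+1}$ and $N_h=P_h-P_{h+t}$.

Bin $h\bmod t$ receives offers only at levels congruent to $h$. It has therefore accepted exactly $I_h$ offers at levels greater than $h-t$. Lemma 2(ii) and sparsity give
$$R_h\le dI_h=d(P_h-P_{h+1}).\tag{1}$$

By Lemma 2(i), there have been at most $kN_{h+t}$ displacements from levels at least $h$. So at least $N_h-kN_{h+t}$ elements now sit in bins at such levels. Each of them was once offered at level $h$. Hence
$$R_h\ge N_h-kN_{h+t}\ge P_h-(k+1)P_{h+t}.\tag{2}$$

Put $\gamma=(1-\eta)/d$. The choice of $t$ ensures $(k+1)(1-\gamma)^{t-1}\le\eta$. We prove by downward induction on $h$ that
$$P_{h+1}\le(1-\gamma)P_h .$$
This is trivial for large $h$. If it holds at all indices above $h$, then
$$(k+1)P_{h+t}\le(k+1)(1-\gamma)^{t-1}P_{h+1}\le\eta P_h .$$
Together with (1) and (2), this yields
$$(1-\eta)P_h\le R_h\le d(P_h-P_{h+1}),\tag{3}$$
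which completes the induction.

At $h=0$, inequality (3) gives $P_0\le|X|/(1-\eta)$. The number of accepted offers is $N_0\le P_0$. By (1), the number of all offers is at most $dP_0$. These bounds hold whenever we pause, so the algorithm stops. $\square$

*Proof of Theorem 1.* If $\Delta$ is known, apply Lemma 3 with $X=E$ and $d=k\Delta$, as Corollary 1 permits. There are at most $2k\Delta n$ offers and at most $2n$ acceptances, which gives the query bound. The number of displacements is the number of acceptances minus $n$, so it is at most $2\eta n$. For the online version, run the loop on the elements seen so far after each arrival.

If $\Delta$ is unknown, try $d=k,2k,3k,\dots$ and abandon any run that exceeds $2dn$ offers. Some run with $d\le k\Delta$ finishes. $\square$

## 4 A Randomized Algorithm with Asymptotic Factor $k$

We now trade the factor $\log k$ for an additive term.

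**Theorem 2.** *Let $(E,\mathcal L)$ be loopless and $k$-extendible, and let $0<\epsilon\le1$. In time polynomial in $n$ and $1/\epsilon$, with probability at least $1-3/n$, we can partition $E$ into at most*
$$(1+\epsilon)k\Delta+O\big(\epsilon^{-4}\log n\,\log(k+1)\big)$$
*independent sets.*

The plan is to remove independent sets so that the remaining elements lie inside an independent random sample, which is sparser than the original set. Each element tosses its own coins to decide whether to join a set. We scan first the elements that have had the fewest chances to toss.

Until we rescale at the end, assume $\epsilon\le\frac14$. Put $d_0=36\epsilon^{-4}\ln n$. The following procedure is used only with $d\ge d_0$.

```
THIN(X, d)
1  v(e) ← 0 for all e ∈ X
2  repeat ⌊ε(1 + 2ε)d⌋ times
3     S ← ∅;  sort X by increasing v
4     for each e ∈ X in this order
5        do if S + e is independent
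6           then v(e) ← v(e) + 1                  (e is asked)
7                with probability (1 − ε)/(εd), add e to S
8     output S
9  return the elements of X that lie in no output set
```

An element keeps taking part in the rounds after it has been covered.

**Lemma 4.** *If $X$ is $d$-sparse and $d\ge d_0$, then with probability at least $1-3/n^2$ the set returned by THIN is $(1-\epsilon+3\epsilon^2)d$-sparse.*

*Proof.* Let $\pi=(1-\epsilon)/(\epsilon d)$ and $m=\lceil\epsilon^2d\rceil$. Give each element its own sequence of independent coins, each showing heads with probability $\pi$. It reads the next coin whenever it is asked.

We first show that every element is likely to be asked at least $m$ times. Condition on the start of a round, and take a prefix $\Pi$ of the sorted order. Suppose $u$ of its elements are asked and $s$ are added. The history that adds these $s$ elements touches every unasked element of $\Pi$, so $|\Pi|-u\le ds$. Also $\mathbb E[s]=\pi\,\mathbb E[u]$. Therefore
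$$\mathbb E[u]\ge\frac{|\Pi|}{1+\pi d}=\epsilon|\Pi|.$$

Give $e$ the weight $(1-\epsilon)^{v(e)}$. At the start of the round, the weight vector is a nonnegative combination of indicator vectors of prefixes. So the asked elements carry at least an $\epsilon$ fraction of the weight in expectation. Each round thus multiplies the expected total weight by at most $1-\epsilon^2$.

Let $\rho=\lfloor\epsilon(1+2\epsilon)d\rfloor$. By Markov's inequality, the probability that some element ends with $v(e)<m$ is at most
$$n(1-\epsilon^2)^{\rho}(1-\epsilon)^{-m}\le n\exp\Big(-\epsilon^2\rho+\frac{\epsilon m}{1-\epsilon}\Big)\le n\exp\Big(1-\tfrac23\epsilon^4d\Big)\le n^{-2}.$$
Here we used $1/(1-\epsilon)\le1+4\epsilon/3$.

Outside this event, the returned set is contained in
$$Z=\{e\in X:\text{the first } m \text{ coins of } e \text{ show tails}\}.$$
The set $Z$ depends only on the coins. It contains each element of $X$ independently, with probability $(1-\pi)^m\le e^{-\epsilon+\epsilon^2}$.

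Fix a history with $a\ge1$ additions. The number of elements of $Z$ that it touches is binomial, with mean at most $\mu=e^{-\epsilon+\epsilon^2}da$. We have $\mu\ge da/2$ and
$$(1+\epsilon^2)\mu\le e^{-\epsilon+2\epsilon^2}da\le(1-\epsilon+3\epsilon^2)da .$$
By the Chernoff bound, the count exceeds the right side with probability at most $\exp(-\epsilon^4\mu/3)\le n^{-6a}$.

A history with $a$ additions has at most $2a$ steps and is determined by the elements changed in those steps. There are at most $(n+1)^{2a}\le n^{4a}$ such histories. A history with no additions touches nothing in $X$. So $Z$ fails to have the required sparsity with probability at most $\sum_{a\ge1}n^{-2a}\le2/n^2$. $\square$

*Proof of Theorem 2.* Start with $X=E$ and $d=\min(k\Delta,n)$, for which $X$ is $d$-sparse. While $d\ge d_0$, replace $X$ by THIN$(X,d)$ and replace $d$ by $(1-\epsilon+3\epsilon^2)d$.

Each call lowers $d$ by $\epsilon(1-3\epsilon)d\ge1$. There are therefore at most $n$ calls, and all succeed with probability at least $1-3/n$. Charging each call's output to the decrease in $d$, the number of sets produced is at most
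$$\frac{1+2\epsilon}{1-3\epsilon}\,k\Delta\le(1+20\epsilon)k\Delta .$$

The remaining set is $d_0$-sparse. Lemma 3 with $\eta=\frac12$ covers it with $O(d_0\log(k+1))$ more sets. Deleting repeated elements gives a partition.

Since $\Delta$ is unknown, we try every starting value $d\in\{1,\dots,n\}$, cut off the last step after $2d_0n$ offers, and keep the best finished run. Replacing $\epsilon$ by $\epsilon/20$ proves the theorem. $\square$

### 4.1 The Factor $k$ Is Optimal

We adapt the hidden set construction of Feldman, Harshaw and Karbasi [11] so that it hides a whole partition.

**Theorem 3.** *Fix $k\ge2$ and $0<\epsilon<1$. No randomized algorithm making polynomially many queries can, on every loopless $k$-extendible system, return with probability at least $\frac12$ a partition into at most $(k-\epsilon)\chi+n^{1-\epsilon}$ independent sets.*

*Proof.* Fix an integer $j\ge2k/\epsilon$ and let $m$ be a large multiple of $j$. Put $\tau=m/j$ and $b=\tau+k(m-\tau)$, so that $b\ge(k-\epsilon/2)m$. Split $n=bm^j$ elements uniformly at random into $m^j$ blocks $B_i$ of size $b$. Declare $S$ independent if $g(S)\le m$, where
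$$g(S)=|S|-\Big(1-\frac1k\Big)\max\Big\{0,\ \max_i|S\cap B_i|-\tau\Big\}.$$

Adding an element raises $g$ by either $1$ or $1/k$. Thus Definition 1 is satisfied by any $k$ elements of $D\setminus C$, or by all of them if there are fewer. Each block has $g(B_i)=m$, so $\chi\le m^j$.

Compare the true oracle with the oracle that accepts $S$ exactly when $|S|\le m$. They agree if $|S|>km$, and they agree if $S$ meets every block in at most $\tau$ elements. For a fixed $S$ with $|S|\le km$, each intersection size is hypergeometric with mean at most $km^{1-j}\le\tau/2$. The oracles therefore disagree on $S$ with probability at most $m^je^{-\tau/6}$, which is smaller than any inverse polynomial in $n$.

Fix the algorithm's coins and run it with the second oracle. With probability $1-o(1)$, the oracles agree on all its queries and output sets. In that case the true run is identical, and a valid output has at least $n/m\ge(k-\epsilon/2)m^j$ parts. Since $n^{1-\epsilon}=o(m^j)$, this exceeds the claimed guarantee. $\square$

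## 5 Transversals and Cheap Bases

Let $M$ be a matroid on $E$, also given by an oracle, with rank function $r_M$. Every base of $M$ has at least
$$\delta(A)=r_M(E)-r_M(E\setminus A)$$
elements in $A$. A base belonging to $\mathcal L$ can therefore exist only if $r(A)\ge\delta(A)$ for all $A$. With some slack, we can find one.

**Theorem 4.** *Let $(E,\mathcal L)$ be $k$-extendible, and suppose $r(A)\ge4k^2\delta(A)$ for all $A\subseteq E$. Then a base of $M$ belonging to $\mathcal L$ can be found in deterministic polynomial time, with $O(kn\log n)$ queries to $\mathcal L$.*

**Theorem 5.** *Let $(E,\mathcal L)$ be $k$-extendible, let $c$ assign positive integer costs, and let $0<\epsilon\le1$. Suppose a point $x$ in the base polytope of $M$ satisfies $x(A)\le\epsilon\, r(A)/(16k^2)$ for all $A\subseteq E$. Without knowing $x$, we can find a base $S\in\mathcal L$ with $c(S)\le(1+\epsilon)\,c\cdot x$, in time polynomial in the input size and $1/\epsilon$.*

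Both results use the following procedure, with different choices of $t$ and of the initial levels.

```
FIND-BASE(M)
1  S ← ∅
2  while S is not a base of M
3     do pick e of least level outside the M-span of S
4        OFFER(S, e)
5  return S
```

The set $S$ is always independent in both systems. At any moment between offers, let $E_h=\{e:\ell(e)\ge h\}$ and $\delta_h=\delta(E_h)$. Let $N_h$ count the offers accepted so far at levels at least $h$.

**Lemma 5.** *For every $h$ we have $|S\cap E_h|\le\delta_h$ and*
$$N_h\le\delta_h+kN_{h+t}.\tag{4}$$
*If the next offer is at a level at least $h$, then $\delta_h\ge1$.*

*Proof.* The contraction $M/(E\setminus E_h)$ has rank $\delta_h$. We show that $S\cap E_h$ stays independent in it.

If line 3 picks $e\in E_h$, then $S$ spans $E\setminus E_h$ but does not span $e$. So $(S\cap E_h)+e$ is independent in the contraction, which also proves the last assertion. Accepting an element outside $E_h$, or deleting an element, preserves the invariant. Raising the level of an element outside $S$ can only shrink the contracted set, which preserves it too.

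Inequality (4) now follows from Lemma 2(i). $\square$

*Proof of Theorem 4.* Take $t=1$ and start all levels at $0$. For $h\ge1$, every element of $E_h$ has been offered at level $h-1$. Lemmas 1 and 2(ii) give $r(E_h)\le kN_{h-1}$, so $\delta_h\le N_{h-1}/(4k)$. By (4),
$$N_h\le\frac{N_{h-1}}{4k}+kN_{h+1}.$$
Downward induction yields $N_h\le N_{h-1}/(2k)$ for all $h\ge1$. Then (4) at $h=0$ gives $N_0\le2n$.

An offer at level $h\ge1$ requires $\delta_h\ge1$. Hence $N_{h-1}\ge1$, and so $(2k)^{h-1}\le2n$. The procedure stops after $O(n\log n)$ offers, at most $2n$ of which are accepted. $\square$

*Proof of Theorem 5.* Choose the least $t$ for which $\beta=(2k)^{1/t}\le1+\epsilon/2$. Start $e$ at level $\ell_0(e)=\lceil\log_\beta c(e)\rceil$, and put $X_h=x(\{e:\ell_0(e)\ge h\})$.

The elements of $E_h$ that started below $h$ have all been offered at level $h-1$. By Lemmas 1 and 2(ii), they have rank at most $kN_{h-t}$. Since $x$ is in the base polytope,
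$$\delta_h\le x(E_h)\le X_h+\frac{\epsilon}{16k}N_{h-t}.\tag{5}$$

For each of the sequences $Z=N,\delta,X$, define
$$\widehat Z=(1-1/\beta)\sum_{h\in\mathbb Z}\beta^hZ_h .$$
The sum converges because the sequence is bounded and vanishes for large $h$. Summing (4) gives $\widehat N\le\widehat\delta+\widehat N/2$. Summing (5) gives $\widehat\delta\le\widehat X+\epsilon\widehat N/8$. Also $\widehat X=\sum_ex_e\beta^{\ell_0(e)}\le\beta\,c\cdot x$. Hence, at all times,
$$c(S)\le\sum_{e\in S}\beta^{\ell(e)}\le\widehat\delta\le\frac{1+\epsilon/2}{1-\epsilon/4}\,c\cdot x\le(1+\epsilon)\,c\cdot x .$$

By Lemma 5, an offer at level $h$ requires $\beta^h\le\widehat\delta\le2c(E)$. This bounds the number of offers by a polynomial. $\square$

**Corollary 2.** *Let $V_1,\dots,V_m$ partition the ground set of a $k$-extendible system. If $r(\bigcup_{j\in J}V_j)\ge4k^2|J|$ for every $J\subseteq\{1,\dots,m\}$, then an independent set meeting every $V_j$ can be found in polynomial time.*

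This is Theorem 4 for the partition matroid with these classes and unit capacities.

A good approximation ratio for Greedy, in the sense of Korte and Hausmann [15], would not suffice here. Take $m\ge2$ classes of size $m$, and call a set independent if it misses some class. Any two maximal independent subsets of a set have sizes within a factor of 2. The rank condition holds with slack $m/2$, yet there is no independent transversal.

## 6 Extendible Systems Far from Matroid Parity

A *$q$-parity system* on $E$ is specified by a matroid $N$ and disjoint $q$-element subsets $V_e$ of its ground set, one for each $e\in E$. A set $S$ is independent when $V(S)=\bigcup_{e\in S}V_e$ is independent in $N$. Intersections of $q$ matroids and $q$-matchoids are special cases.

A *$c$-approximation of $\mathcal L$ by $q$-parity* is a random $q$-parity system $\mathcal L'\subseteq\mathcal L$ whose rank function satisfies $\mathbb E[r'(A)]\ge r(A)/c$ for all $A\subseteq E$.

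**Theorem 6.** *For every $\epsilon>0$ there is $\gamma>0$ such that, for infinitely many $n$, some 2-extendible system on $n$ elements has no $n^\gamma$-approximation by $q$-parity with $q\le n^{1-\epsilon}$.*

The construction exploits the local nature of Definition 1. Our system is an intersection of two matroids near each independent set, but the matroids change from place to place. As in the matroids of Balcan and Harvey [7], we start from many sets with small overlaps.

Fix an integer $\lambda\ge2$, and let $p>16\lambda^2$ be a power of 4. A *curve* is the graph in $U=\mathbb F_p^2$ of a polynomial of degree at most $\lambda$. There are $R=p^{\lambda+1}$ curves. Each has $p$ points, and two distinct curves share at most $\lambda$ points. Set
$$E=\{1,\dots,R\}\times U,\qquad n=p^{\lambda+3},\qquad\tau=2\lambda\sqrt p .$$

For $S\subseteq E$, let $S_i\subseteq U$ be its $i$th row. Let $H(S)$ be the set of pairs $(i,A)$ in which $A$ is a curve and $|S_i\cap A|>\tau$.

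Give each curve a private pool of $p$ tokens. We say that $S$ *serves* a set $H$ of pairs if every $(i,A)\in H$ can be assigned $p-2\tau$ items, with no item used twice. The items allowed for $(i,A)$ are the tokens of $A$ and the elements of $(\{i\}\times A)\setminus S$. Define
$$\mathcal L=\{S\subseteq E:\ |S_i|\le p\text{ for all }i,\text{ and }S\text{ serves }H(S)\}.$$
Shrinking $S$ removes pairs and frees items, so this is a subset system.

**Lemma 6.** *The system $(E,\mathcal L)$ is 2-extendible.*

*Proof.* Let $W=D+e$ with $D\in\mathcal L$. The intersection of two matroids is 2-extendible [16, Theorem 7]. It therefore suffices to show that $\mathcal L$ restricted to $W$ is such an intersection.

Each row occurs in fewer than $2\sqrt p$ pairs of $H(W)$. Otherwise $2\sqrt p$ of the corresponding curves would cover at least
$$2\sqrt p\,\tau-\lambda\binom{2\sqrt p}{2}\ge2\lambda p>p+1$$
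points of $W_i$.

We claim that a set $S\subseteq W$ serves $H(S)$ if and only if it serves $H(W)$. One direction holds because $H(S)\subseteq H(W)$. For the other, take $(i,A)\in H(W)\setminus H(S)$. At least $p-\tau-2\lambda\sqrt p=p-2\tau$ points of $A$ lie neither in $S_i$ nor on another curve paired with $i$ in $H(W)$. No other pair can use these items, so we assign them to $(i,A)$. This proves the claim, and it shows that $\emptyset$ serves $H(W)$.

Now give each pair of $H(W)$ exactly $p-2\tau$ slots. The sets of items that can be matched into their allowed slots form a transversal matroid [18], whose bases fill all slots. A set $S$ serves $H(W)$ exactly when it avoids some base, that is, when it is independent in the dual matroid. The bounds $|S_i|\le p$ form the second matroid. $\square$

*Proof of Theorem 6.* We record two properties of $\mathcal L$.

First, let $\sigma$ be a bijection from rows to curves. Then $O_\sigma=\bigcup_i\{i\}\times\sigma(i)$ is independent. Indeed, $H(O_\sigma)$ consists of the pairs $(i,\sigma(i))$, and these use different pools.

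Second, let $I$ be a set of $\sqrt p$ rows and let $A$ be a curve. If $S\subseteq I\times A$ is independent, then row $i$ uses at least $|S_i|-2\tau$ tokens of $A$. Therefore
$$r(I\times A)\le p+2\tau\sqrt p\le5\lambda p.\tag{6}$$

Suppose there is a $c$-approximation by $q$-parity with $q\le p^{\lambda-1}$ and $c<\sqrt p/(10\lambda)$. Let $\sigma$ be uniformly random. By averaging, we can fix one $q$-parity system $\mathcal L'\subseteq\mathcal L$, with matroid $N$, such that $\mathbb E_\sigma[r'(O_\sigma)]\ge Rp/c$.

Let $I$ be a set of fewer than $\sqrt p$ rows, and put $Q=V(I\times U)$. Then
$$|Q|\le qp^{5/2}\le R\sqrt p\le\frac{Rp}{2c}.$$
Call a set $Z$ outside these rows *free over $I$* if $V(Z)$ is independent in $N/Q$.

Every $Z\in\mathcal L'$ has a subset of size at least $|Z|-|Q|$ that is free over $I$. To see this, extend a base of $Q$ to a base of $Q\cup V(Z)$. The extension uses all but at most $|Q|$ members of $V(Z)$. Keep those $e\in Z$ for which it uses all of $V_e$.

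For $i\notin I$, let $\varphi_I(i,A)$ be the largest size of a subset of $\{i\}\times A$ that is free over $I$. Subsets of free sets are free, so
$$\mathbb E_\sigma\sum_{i\notin I}\varphi_I(i,\sigma(i))\ge\frac{Rp}{c}-|Q|\ge\frac{Rp}{2c}.$$
Each $\sigma(i)$ is a uniform curve. Hence some row $i\notin I$ satisfies $\mathbb E_A[\varphi_I(i,A)]\ge p/(2c)$.

Starting from $I=\emptyset$, add such a row $\sqrt p$ times. For some curve $A$, the successive values of $\varphi$ sum to at least $p^{3/2}/(2c)>5\lambda p$. Each corresponding set is free over all rows chosen earlier, so their union belongs to $\mathcal L'$. This contradicts (6).

Finally, $p^{\lambda-1}=n^{1-4/(\lambda+3)}$. Choose $\lambda$ with $4/(\lambda+3)\le\epsilon$, take any positive $\gamma<1/(2\lambda+6)$, and let $p$ grow. $\square$

## 7 Conclusion

Mestre's axiom supports efficient covering as well as greedy maximization, although the systems satisfying it can be polynomially far from matroid parity. With a logarithmic additive term, the approximation threshold for partitioning in the oracle model is $k$.

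Two quantitative questions remain open. When $\chi$ is small, our bounds on the ratio are $k$ and $O(k\log k)$. We also do not know whether the slack $4k^2$ in Theorem 4 can be reduced to $O(k)$ in polynomial time.
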